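# Model Adequacy and the Cost of Global Optimality in Modifier Adaptation: Dimension-Free Bounds under Gaussian Affine Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modifier adaptation (MA) can settle at the plant optimum only if its model is adequate. The usual remedies enforce adequacy but guarantee only local optimality conditions. This article determines how often an arbitrary nonconvex model is adequate, and how many plant experiments it takes to guarantee global optimality with it. We assume a convex compact input set $\mathcal U$, a plant-model mismatch of curvature at most $\delta$, exact measurements, globally solved model-based problems, and constant affine disturbances with independent Gaussian coefficients of standard deviation $\sigma$. Put $\theta=\delta/\sigma$. When only the cost is uncertain, standard MA converges from every starting point to the global plant optimum, except with probability $O(\theta w(\mathcal U))$, where $w$ is the Gaussian width. This order is sharp for every polytope. If $\delta$ is known, additional constraints from past experiments remove the need for adequacy, and an $\varepsilon$-global optimum is certified after $O(\sqrt{W(350\,\theta\,\mathcal U)}\,\log(1/\varepsilon))$ expected experiments, where $W$ is the Wills functional. For every $\mathcal U$, we prove a matching lower bound as $\varepsilon\to0$, with a different absolute constant multiplying $\theta$, for all methods that are valid for every such mismatch. The upper bounds extend, in a weaker explicit form, to uncertain nonconvex constraints. Intermediate inputs may violate these constraints.

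**Keywords:** Real-time optimization, modifier adaptation, model adequacy, global optimization, smoothed analysis, Wills functional.

## 1. INTRODUCTION

In real-time optimization (RTO), the scarce resource is the plant experiment, since each one requires waiting for a new steady state. Modifier adaptation (MA) uses each experiment to add affine corrections to a model, and then optimizes the corrected model (Marchetti et al., 2009). The scheme can stop at the plant optimum only if the model is *adequate*, that is, if this optimum also minimizes the corrected model (Forbes et al., 1994; Marchetti et al., 2009).

The difficulty can be avoided with convex model approximations (François and Bonvin, 2013), trust regions (Bunin, 2014) or convex upper bounds (Marchetti et al., 2017). Papasavvas and Francois (2019, 2020) pointed out that convexification discards information. Their KMAy scheme keeps the nonconvex constraints and imposes them at both the target and the filtered inputs, and they expected the benefit to grow on large nonconvex problems. All these guarantees are local. They leave two questions open. How often is a nonconvex model actually inadequate? How many experiments are needed to reach the *global* plant optimum when the whole model is kept?

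In the worst case the answers are negative. An arbitrarily small mismatch can make a model inadequate, and it can force order $\varepsilon^{-n}$ raised to the power $1/2$ experiments for accuracy $\varepsilon$ with $n$ inputs (Nemirovsky and Yudin, 1983). However, prices and operating limits are not chosen by an adversary. We therefore follow smoothed analysis (Spielman and Teng, 2004): the plant and the model are arbitrary, and random affine terms are then added to the plant.

Such terms make smooth programs nondegenerate (Spingarn and Rockafellar, 1979), isolate the optima of discrete programs (Beier and Vöcking, 2006) and stabilize nonconvex minimizers (Suggala and Netrapalli, 2020). Recently, Ota (2026) bounded sets of near-maximizers of Gaussian processes, and Cortild and Cartis (2026) obtained smoothed bounds for local methods. For a fixed Lipschitz function, the cost of certified global optimization is known up to factors exponential in $n$ (Bachoc et al., 2021; Zhao, 2026).

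Nondegeneracy suggests a number of experiments proportional to $\log(1/\varepsilon)$. For a large plant, what matters is the coefficient of this logarithm, and a factor exponential in $n$ cannot be neglected. This article identifies that coefficient for every convex input set $\mathcal U$, with constants that do not depend on $n$. Let $\theta$ be the ratio of the mismatch curvature to the disturbance level. Under the assumptions of Section 2, and when only the cost is uncertain, we prove the following.

1. Standard MA converges globally to the global plant optimum with probability at least $1-78\,\theta w(\mathcal U)$, where $w$ is the Gaussian width (Theorem 1).
2. For the best method that is valid for all admissible mismatches, and for the worst plant and model, the expected number of experiments per unit of $\ln(1/\varepsilon)$, as $\varepsilon\to0$, lies between
$$\tfrac14\Big(\sqrt{W(\theta\,\mathcal U/130)}-1\Big)\qquad\text{and}\qquad 12\sqrt{W(350\,\theta\,\mathcal U)},$$
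where $W$ is the Wills functional of convex geometry (Theorems 2 and 3).

The second statement gives a necessary and sufficient condition for the coefficient to be polynomial in $n$. To our knowledge, no such characterization was available. Theorems 1 and 2 also cover uncertain nonconvex constraints, with weaker bounds and without any constraint qualification.

Section 2 describes the setting. Section 3 contains the three theorems, Section 4 works out examples, and Section 5 discusses the limits of the results.

## 2. MODIFIER ADAPTATION FOR A RANDOMLY DISTURBED PLANT

### 2.1 Optimization Problem

Let $\mathcal U\subset\mathbb R^n$ be convex and compact, with non-empty interior and diameter $D$. The plant problem is
$$\Phi_p^\star:=\min_{u\in\mathcal U}\ \Phi_p(u)\quad\text{s.t.}\quad G_{i,p}(u)\le0,\quad i=1,\dots,n_g. \tag{2.1}$$
We allow $n_g=0$, and set $\Phi_p^\star=+\infty$ if (2.1) is infeasible.

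**Definition 1.** For $t>0$, let
$$\mathcal S(t):=\{u\in\mathcal U:\ \Phi_p(u)\le\Phi_p^\star+t,\ \ G_{i,p}(u)\le t\ \ \forall i\}.$$
The points of $\mathcal S(\varepsilon)$ are the *$\varepsilon$-solutions*.

**Assumption 1.** (Plant). There are continuous functions $\bar\Phi,\bar G_i$ on $\mathcal U$ such that
$$\Phi_p(u)=\bar\Phi(u)+a_0\cdot u,\qquad G_{i,p}(u)=\bar G_i(u)+a_i\cdot u+b_i. \tag{2.2}$$
The $b_i$ and the entries of the $a_i$ are independent $\mathcal N(0,\sigma^2)$ variables, drawn once before the optimization starts.

The constraints will enter the bounds through the factor
$$\Gamma:=1+\sqrt{n_g}\,M/\sigma,\qquad M:=(\mathbb E A^4)^{1/4},\qquad A:=\max_{\mathcal U}|\Phi_p|. \tag{2.3}$$
In particular, $\Gamma=1$ when $n_g=0$.

### 2.2 Modifier Adaptation

An experiment at $u_k\in\mathcal U$ produces continuous modified functions $\Phi_k$ and $G_{i,k}$.

**Assumption 2.** (Mismatch). There is a constant $\delta>0$ such that, for $X\in\{\Phi,G_1,\dots,G_{n_g}\}$ and all $u,u_k\in\mathcal U$,
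$$|X_k(u)-X_p(u)|\le\tfrac\delta2|u-u_k|^2. \tag{2.4}$$

We write $\theta:=\delta/\sigma$.

**Remark 1.** In standard MA, $X_k$ is the model function $X$ plus the linearization of $X_p-X$ at $u_k$. With exact values and gradients, (2.4) holds as soon as $X_p-X$ has a $\delta$-Lipschitz gradient. The disturbances need not be known, because the modifiers absorb them. The curvature of the plant itself is unrestricted.

> **Modifier Adaptation (MA)**
>
> Choose $u_0\in\mathcal U$ and a gain $K\in(0,1]$. After the experiment at $u_k$, compute a global solution $u_{k+1}^\star$ of
> $$\min_{u\in\mathcal U}\ \Phi_k(u)\quad\text{s.t.}\quad G_{i,k}(u)\le0\ \ \forall i, \tag{2.5}$$
> and apply $u_{k+1}=u_k+K(u_{k+1}^\star-u_k)$.

**Definition 2.** The model is *adequate* at a solution $u_p^\star$ of (2.1) if $u_p^\star$ is a local solution of (2.5) for $u_k=u_p^\star$. It is *globally adequate* if (2.1) has a unique solution $u_p^\star$ and, for every $u_k\in\mathcal U$, Problem (2.5) is feasible and all its solutions satisfy
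$$|u_{k+1}^\star-u_p^\star|\le\tfrac12|u_k-u_p^\star|.$$

Global adequacy implies adequacy. It also gives $|u_k-u_p^\star|\le(1-K/2)^kD$ for every $u_0$ and every $K$.

### 2.3 Two Measures of the Input Set

Let $\rho_s$ be the density of $\mathcal N(0,s^2I)$, and let $g\sim\rho_1$. The *Gaussian width* and the *Wills functional* of a convex compact set $C$ are
$$w(C):=\mathbb E\max_{u\in C}g\cdot u,\qquad W(C):=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(x,C)^2/2}\,dx. \tag{2.6}$$
Both are invariant under translation and increasing under inclusion. The number $W(C)$ is the sum of the intrinsic volumes of $C/\sqrt{2\pi}$ (Hadwiger, 1975), so it does not depend on the ambient dimension. McMullen (1991) proved
$$W(C)\le e^{w(C)}. \tag{2.7}$$
Comparing $\mathcal U$ with a diameter gives $D\le\sqrt{2\pi}\,w(\mathcal U)$. Rescaling the integral gives
$$W(\lambda C)=\Big(\frac{\lambda^2}{2\pi}\Big)^{n/2}\int e^{-\lambda^2\operatorname{dist}(x,C)^2/2}\,dx. \tag{2.8}$$

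The function $\operatorname{dist}(x,\lambda C)^2$ is jointly convex in $x$ and $\lambda\ge0$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\lambda\mapsto\ln W(\lambda C)$ is concave.

Finally, call a measurable map $T$ *expanding* if $|Tx-Tx'|\ge|x-x'|$. Its inverse is 1-Lipschitz, so
$$\int\psi(Tx)\,dx\le\int\psi(x)\,dx\qquad\text{for all Borel }\psi\ge0. \tag{2.9}$$
All choices of minimizers are taken to be measurable.

## 3. MODEL ADEQUACY AND THE NUMBER OF PLANT EXPERIMENTS

### 3.1 Probability of Adequacy

The first lemma is a Gaussian form of the contact-set argument known as Jensen's lemma (Crandall et al., 1992).

**Lemma 1.** Let $f$ be continuous on $\mathcal U$, $q\sim\rho_s$ and $\kappa>0$. With probability at least $1-3\kappa w(\mathcal U)/s$, there is $z\in\mathcal U$ such that
$$f(u)-q\cdot u\ \ge\ f(z)-q\cdot z+\tfrac\kappa2|u-z|^2\qquad\forall u\in\mathcal U. \tag{3.1}$$

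**Proof.** Translate so that $0\in\mathcal U$. Let $z(p)$ maximize $p\cdot u-f(u)+\kappa|u|^2/2$ over $\mathcal U$. Expanding the square shows that (3.1) holds with $z=z(p)$ and $q=Tp:=p+\kappa z(p)$. The map $z(\cdot)$ is monotone, so $T$ is expanding.

Put $x=\kappa w(\mathcal U)/s$. By (2.9) and Jensen's inequality, the probability of (3.1) is at least
$$\int\rho_s(Tp)\,dp\ \ge\ \mathbb E\exp\Big(-\frac\kappa s\max_{u\in\mathcal U}g\cdot u-\frac{\kappa^2D^2}{2s^2}\Big)\ \ge\ e^{-x-\pi x^2}.$$
The claim follows from $\min\{1,x+\pi x^2\}\le3x$. □

When $n_g\ge1$, we use the common offset $c:=-(b_1+\dots+b_{n_g})/n_g$. It is independent of the $a_i$ and of the residuals $b_i+c$. Its Gaussian density $\varrho$ satisfies
$$M\varrho(0)=(\Gamma-1)/\sqrt{2\pi}. \tag{3.2}$$
With the $a_i$ and the residuals fixed, replacing $c$ by $c+t$ turns the constraints into $G_{i,p}\le t$. The truncated optimal value
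$$v(c):=\min\{A,\Phi_p^\star\}$$
is therefore a nonincreasing function of $c$, with values in $[-A,A]$.

**Theorem 1.** (Probability of global adequacy). Let Assumptions 1 and 2 hold, and put $\chi:=\theta w(\mathcal U)$. The probability that (2.1) is feasible and the model is not globally adequate is at most $78\chi$ if $n_g=0$, and at most $26\sqrt{\Gamma\chi}$ if $n_g\ge1$.

**Proof.** Let $n_g\ge1$. Set $\Lambda=\sqrt{\Gamma/\chi}/7$, $\kappa=26(1+\Lambda)\delta$ and $G=\max_iG_{i,p}$. We exclude three events.

(a) The function $\Phi_p+\Lambda G_+$ has no point of quadratic growth with modulus $\kappa$. Condition on everything except $a_0$. By Lemma 1, this has probability at most $78(1+\Lambda)\chi$.

(b) There is $c'$ with $|v(c')-v(c)|>\Lambda|c'-c|$. The total variation of $v$ is at most $2A$. By the one-sided Hardy–Littlewood inequality, applied on each side, such $c$ form a set of length at most $4A/\Lambda$. The probability is at most $4M\varrho(0)/\Lambda\le1.6\,\Gamma/\Lambda$.

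(c) $-2\delta D^2<\min_{\mathcal U}G\le0$. This has probability at most $2\delta D^2\varrho(0)$. Evaluating $\Phi_p$ at the two ends of a diameter gives $M\ge\mathbb EA\ge\sigma D/\sqrt{2\pi}$. Hence $D^2\le2\pi w(\mathcal U)M/\sigma$, and the probability is at most $5.1(\Gamma-1)\chi$.

The three bounds sum to at most $23\sqrt{\Gamma\chi}+78\Gamma\chi$. This is at most $26\sqrt{\Gamma\chi}$ whenever the latter is below one.

Suppose that (2.1) is feasible and that none of the events occurs. Since (b) fails, $\Phi_p(u)\ge v(c+G_+(u))\ge\Phi_p^\star-\Lambda G_+(u)$ for all $u$. So every solution of (2.1) minimizes $\Phi_p+\Lambda G_+$. Since (a) fails, the solution $u_p^\star$ is unique and
$$\Phi_p(u)+\Lambda G_+(u)\ge\Phi_p^\star+\tfrac\kappa2|u-u_p^\star|^2\qquad\forall u\in\mathcal U. \tag{3.3}$$

Let $d=|u_k-u_p^\star|$ and $t=2\delta d^2$. Since (b) and (c) fail, some $z\in\mathcal U$ has $G(z)\le-t$ and $\Phi_p(z)\le\Phi_p^\star+\Lambda t$. By (3.3), $|z-u_p^\star|\le d$, so the error (2.4) at $z$ is at most $t$. Thus $z$ is feasible for (2.5), with $\Phi_k(z)\le\Phi_p^\star+(1+\Lambda)t$.

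Let $d'=|u_{k+1}^\star-u_p^\star|$. The error (2.4) at $u_{k+1}^\star$ is at most $\delta(d^2+d'^2)$. Then (3.3) gives
$$13(1+\Lambda)\delta\,d'^2\le(1+\Lambda)\delta\,(3d^2+d'^2),$$
that is, $d'\le d/2$.

If $n_g=0$, take $\Lambda=0$ and $z=u_p^\star$, and exclude only (a). □

### 3.2 Additional Constraints from Past Experiments (GMA)

When $\chi$ is large, Theorem 1 says nothing. We then keep one copy of the modified functions for each past experiment, relaxed by its error bound:
$$\begin{aligned}\min_{u\in\mathcal U,\ \eta\in\mathbb R}\ \eta\qquad\text{s.t.}\quad&\Phi_j(u)-\tfrac\delta2|u-u_j|^2\le\eta,\\&G_{i,j}(u)-\tfrac\delta2|u-u_j|^2\le0,\qquad\forall i,\ \ j=0,\dots,k.\end{aligned} \tag{3.4}$$
This is the lower-envelope principle of Piyavskii (1972) and Breiman and Cutler (1993), applied to the mismatch. The new part is its analysis, which rests on counting well-separated near-optimal points. We write $\mathcal P(S,r)$ for the largest number of points of $S$ at mutual distances at least $r$, and $\|Y\|_2:=(\mathbb EY^2)^{1/2}$.

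**Lemma 2.** Let $m:\mathbb R^n\to\mathcal U$ be the locally Lipschitz gradient of a convex function, $q\sim\rho_s$ and $\kappa>0$. Then
$$\mathbb E\det\big(I+\kappa\nabla m(q)\big)\le W(\kappa\,\mathcal U/s).$$

**Proof.** The map $Tq=q+\kappa m(q)$ is injective, and $|q|\ge\operatorname{dist}(Tq,\kappa\,\mathcal U)$. Use this inequality to bound $\rho_s(q)$, and change variables from $q$ to $Tq$. □

For $f$ continuous on $\mathcal U$, let $h(q):=\max_{\mathcal U}\{q\cdot u-f(u)\}$, with convex conjugate $h^*$. Define
$$\gamma_q(u):=h^*(u)+h(q)-q\cdot u\ \ge0,\qquad C_q(t):=\{u\in\mathcal U:\gamma_q(u)\le t\}.$$
The set $C_q(t)$ is convex and compact. Since $h^*\le f$ on $\mathcal U$, it contains every point at which $f(u)-q\cdot u$ is within $t$ of its minimum.

The next lemma is the main estimate. It uses the Jacobian of the mean map of an exponential family, an idea borrowed from Klartag (2006). A Fisher information term cancels the factor exponential in $n$ that the entropy bound would otherwise leave.

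**Lemma 3.** For $q\sim\rho_s$ and all $t,\lambda,\kappa>0$,
$$\big\|W(\lambda C_q(t))\big\|_2\le e^{\lambda^2t/\kappa}\sqrt{W(e\kappa\,\mathcal U/s)}.$$

**Proof.** Put $\beta=\lambda^2/\kappa$ and
$$V_q(x):=\min_{u\in\mathcal U}\Big\{\beta\gamma_q(u)+\tfrac{\lambda^2}2|x-u|^2\Big\},$$
with minimizer $\pi_q(x)\in\mathcal U$. This Moreau envelope is convex and grows quadratically. Its gradient $\lambda^2(x-\pi_q(x))$ is $\lambda^2$-Lipschitz. Since $\gamma_q\ge0$,
$$V_q\ge|\nabla V_q|^2/(2\lambda^2). \tag{3.5}$$

Let $Z_q=\int e^{-V_q}$. Write $\langle\cdot\rangle$ for the average under the density $e^{-V_q}/Z_q$, and let $m(q)$ and $\Sigma_q$ be its mean and covariance. Integration by parts gives
$$\langle\nabla V_q\rangle=0,\qquad\langle\nabla V_q\,(x-m)^{\mathsf T}\rangle=I,\qquad J:=\langle\nabla V_q\nabla V_q^{\mathsf T}\rangle=\langle\nabla^2V_q\rangle\preceq\lambda^2I.$$
The first identity shows that $m(q)=\langle\pi_q\rangle\in\mathcal U$. The second gives the Cramér–Rao inequality $\Sigma_q^{-1}\preceq J$. With the third, it follows that $S:=\lambda^2\Sigma_q\succeq I$.

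Let $F(y)=\min_u\{h^*(u)+\kappa|y-u|^2/2\}$. For $y=x+q/\kappa$, completing the square shows that $V_q(x)$ equals $\beta(F(y)-q\cdot y)$ plus a term that depends only on $q$. So the law of $y$ belongs to an exponential family, and its mean $m(q)+q/\kappa$ has Jacobian $\beta\Sigma_q$. Equivalently,
$$S=I+\kappa\nabla m(q).$$
In particular, $m$ is the smooth gradient of a convex function.

The Gaussian maximizes entropy for a given covariance, so
$$\ln Z_q+\langle V_q\rangle\le\tfrac12\ln\det(2\pi e\Sigma_q).$$
By (3.5), $\langle V_q\rangle\ge\operatorname{tr}J/(2\lambda^2)\ge\tfrac12\operatorname{tr}S^{-1}$. If $s_i\ge1$ are the eigenvalues of $S$, these two inequalities yield
$$\Big(\frac{\lambda^2}{2\pi}\Big)^{n}Z_q^2\le\prod_is_ie^{1-1/s_i}\le\prod_i\big(1+e(s_i-1)\big)=\det\big(I+e\kappa\nabla m(q)\big).$$
The middle step holds because $xe^{1-1/x}$ equals $1$ at $x=1$ and has derivative $e^{1-1/x}(1+1/x)\le e$.

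Finally, $V_q(x)\le\beta t+\lambda^2\operatorname{dist}(x,C_q(t))^2/2$. By (2.8),
$$W(\lambda C_q(t))\le e^{\beta t}(\lambda^2/2\pi)^{n/2}Z_q.$$
Square this inequality, take expectations and apply Lemma 2. □

Relations between $W$ and metric entropy are studied by Mourtada (2023). We need a version whose weights absorb the factor $e^{\lambda^2t/\kappa}$.

**Lemma 4.** For $q\sim\rho_s$ and all $t,r>0$,
$$\big\|\mathcal P(C_q(t),r)\big\|_2\le2\sqrt{W\Big(\frac{64e\,t}{s\,r^2}\,\mathcal U\Big)}.$$

**Proof.** Let $C$ be convex and compact, with projection $\Pi$, and let $\lambda_l^2=32\cdot4^l/r^2$ for $l\ge0$. We first show that
$$\mathcal P(C,r)\le W(\lambda_0C)+\sum_{l\ge1}e^{-4^l}W(\lambda_lC). \tag{3.6}$$

Take points of $C$ at mutual distances at least $r$. The regions $\{x:|\Pi x-z|<r/2\}$ attached to these points $z$ are disjoint. It suffices to show that each region contributes at least $1$ to the right-hand side of (3.6), written with (2.8).

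Translate so that $z=0$, and put $p_l=|\Pi(g/\lambda_l)|$. Since $|x|^2\ge\operatorname{dist}(x,C)^2+|\Pi x|^2$, the region contributes at least
$$\mathbb E\big[e^{\lambda_l^2p_l^2/2}\,\mathbf 1\{p_l<r/2\}\big]$$
to $W(\lambda_lC)$.

For $y=\Pi x$ and $y'=\Pi(2x)$, the two projection inequalities give $(y'-2y)\cdot(y'-y)\le0$. Hence $(|y'|-|y|)(|y'|-2|y|)\le0$, and so $|y'|\le2|y|$. This means that $p_{l-1}\le2p_l$. Also $p_l\to0$.

For each $g$, consider the first $l$ with $p_l<r/2$. Either $l=0$, or $p_l\ge r/4$ and thus $\lambda_l^2p_l^2/2\ge4^l$. In both cases the weighted term of index $l$ is at least $1$. This proves (3.6).

Now apply Lemma 3 with $\kappa=64t/r^2$, for which $\lambda_l^2t/\kappa=4^l/2$. The claim follows from Minkowski's inequality and $e^{1/2}+\sum_{l\ge1}e^{-4^l/2}<2$. □

**Lemma 5.** Under Assumption 1, for all $t,r>0$,
$$\mathbb E\,\mathcal P(\mathcal S(t),r)\le4\Gamma B,\qquad B:=2\sqrt{W\Big(\frac{64e\,t\sqrt{n_g+1}}{\sigma r^2}\,\mathcal U\Big)}.$$

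**Proof.** The case $n_g=0$ follows from Lemma 4. Otherwise, let $q=-(a_0+\dots+a_{n_g})/(n_g+1)$. This vector has density $\rho_s$ with $s=\sigma/\sqrt{n_g+1}$. It is independent of $c$ and of the residuals $a_i+q$ and $b_i+c$. Write
$$\Phi_p=\tilde\Phi-q\cdot u,\qquad\max_iG_{i,p}=\tilde G-q\cdot u-c,$$
where $\tilde\Phi$ and $\tilde G$ depend only on the residuals.

For $\tau\in\mathbb R$, put $f_\tau=\max\{\tilde\Phi-\tau,\tilde G\}$. Let $\psi(\tau)$ be the $r$-packing number of the set where $f_\tau(u)-q\cdot u$ is within $t$ of its minimum. By Lemma 4, $\|\psi(\tau)\|_2\le B$ for each fixed $\tau$.

For $\tau(c):=v(c)-c$, we have
$$f_{\tau(c)}(u)-q\cdot u-c=\max\big\{\Phi_p(u)-v(c),\ \max_iG_{i,p}(u)\big\}.$$
This is nonnegative on $\mathcal U$ and at most $t$ on $\mathcal S(t)$. Therefore $\mathcal P(\mathcal S(t),r)\le\psi(\tau(c))$.

The map $c\mapsto\tau(c)$ is expanding because $v$ is nonincreasing. Moreover, $|c|\ge|\tau(c)|-A$. Integrate over $c$ using (2.9), and then apply the Cauchy–Schwarz inequality to the remaining variables:
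$$\mathbb E\,\psi(\tau(c))\le\mathbb E\int\psi(\tau)\,\varrho\big((|\tau|-A)_+\big)\,d\tau\le B\int\big\|\varrho\big((|\tau|-A)_+\big)\big\|_2\,d\tau.$$
For $|\tau|\le2M$, the last integrand is at most $\varrho(0)$. For $|\tau|>2M$, it is at most
$$\varrho(\tau/2)+\varrho(0)\,\mathbb P(A>|\tau|/2)^{1/2}\le\varrho(\tau/2)+\varrho(0)(2M/\tau)^2.$$
The integral is thus at most $2+8M\varrho(0)$, which is at most $4\Gamma$ by (3.2). □

> **Global Modifier Adaptation (GMA)**
>
> **Initialization.** Provide $u_0\in\mathcal U$, $\delta$ and $\varepsilon>0$.
>
> **for** $k=0,1,\dots$
>
> 1. Run an experiment at $u_k$, and form $\Phi_k$ and the $G_{i,k}$.
> 2. If (3.4) is infeasible, report that the plant problem is infeasible and stop. Otherwise let $(u_{k+1},\eta_{k+1})$ be a global solution.
> 3. Put $r_k=\min_{j\le k}|u_{k+1}-u_j|$. If $\delta r_k^2\le\varepsilon$, return $u_{k+1}$ and stop.
>
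> **end**

**Theorem 2.** (Global optimality without adequacy). Let Assumptions 1 and 2 hold, and let $0<\varepsilon<\delta D^2$. For every realization of the disturbances, GMA stops, and it either returns an $\varepsilon$-solution or correctly reports infeasibility. Its number $N$ of experiments satisfies
$$\mathbb EN\le1+8\,\Gamma\sqrt{W\big(350\sqrt{n_g+1}\;\theta\,\mathcal U\big)}\ \Big\lceil\log_2\frac{\delta D^2}\varepsilon\Big\rceil. \tag{3.7}$$

**Proof.** By (2.4), the pair $(u,\Phi_p(u))$ is feasible for (3.4) whenever $u$ is feasible for the plant. So a report of infeasibility is correct, and $\eta_{k+1}\le\Phi_p^\star$. Applying (2.4) at the experiment nearest to $u_{k+1}$ gives
$$\Phi_p(u_{k+1})\le\Phi_p^\star+\delta r_k^2,\qquad G_{i,p}(u_{k+1})\le\delta r_k^2. \tag{3.8}$$
A returned point is therefore an $\varepsilon$-solution. The experiments are more than $\sqrt{\varepsilon/\delta}$ apart, so GMA stops.

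Each experiment $u_{k+1}$ satisfies $2^{-l}D^2<r_k^2\le2^{1-l}D^2$ for some $1\le l\le\lceil\log_2(\delta D^2/\varepsilon)\rceil$. The experiments with a given $l$ are at least $r=2^{-l/2}D$ apart, and by (3.8) they lie in $\mathcal S(2\delta r^2)$. Apply Lemma 5 for each $l$, and use $128e<350$. □

### 3.3 A Matching Lower Bound for Every Input Set

In this subsection, $n_g=0$.

**Definition 3.** Consider a possibly randomized method that is given a model $\Phi$, a vector $a_0$, and the numbers $\delta$ and $\varepsilon$. The plant cost is $\Phi(u)+\Delta(u)+a_0\cdot u$, and each experiment reveals $\Delta$ and $\nabla\Delta$ at a point that the method chooses. The method is *valid* for $\Phi$ if it returns an $\varepsilon$-solution with probability at least $1/2$, for every $a_0$, every $\varepsilon>0$ and every $\Delta$ with a $\delta$-Lipschitz gradient.

GMA is valid for every continuous model. To construct a hard model, we first show that Lemma 2 is nearly attained. Hessians of convex functions are taken in Alexandrov's sense and exist almost everywhere. We use two results from optimal transport.

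* **(T1)** Given two positive densities $\mu,\nu$ with finite second moments, the gradient of a convex function $\Psi$ pushes $\mu$ to $\nu$, and $\nabla\Psi^*$ pushes $\nu$ to $\mu$ (Brenier, 1991). Moreover, $\mu=\nu(\nabla\Psi)\det\nabla^2\Psi$ almost everywhere (McCann, 1997).
* **(T2)** If $\mu=\rho_1$ and $\nu\propto e^{-V}$, with $V$ smooth and $\nabla^2V\preceq I$, then $\nabla\Psi^*$ is 1-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form).

**Lemma 6.** Let $C$ be convex and compact, and let $\zeta>0$. There is a convex function $h_0$ on $\mathbb R^n$, with all its subgradients in $C$, such that
$$\mathbb E\ln\det\big(I+\nabla^2h_0(g)\big)\ge\ln W(C/2)-\zeta.$$

**Proof.** The function $V_0=\operatorname{dist}(\cdot,C)^2/2$ is convex and has a 1-Lipschitz gradient. Let $V_\eta$ be its convolution with a smooth symmetric probability kernel supported in the ball of radius $\eta$. Then $\nabla^2V_\eta\preceq I$ and $V_0\le V_\eta\le V_0+\eta^2/2$.

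Let $\nabla\Psi$ push $\rho_1$ to $\nu_\eta\propto e^{-V_\eta}$. By (T2), $\Psi$ is 1-strongly convex, so $h_0:=\Psi-|\cdot|^2/2$ is convex.

*Subgradients.* Suppose that $z\in\partial h_0(q_0)$ lies outside $C$. Choose a unit vector $\xi_0$ and $\alpha>0$ with $\xi_0\cdot z\ge\max_{u\in C}\xi_0\cdot u+4\alpha$. Let $B_R$ be the ball with center $R\xi_0$ and radius $\alpha$.

For $q\in B_R$, the unit vector $\xi=(q-q_0)/|q-q_0|$ satisfies $\xi=\xi_0+O(1/R)$ and $\xi\cdot\xi_0=1-O(1/R^2)$. By monotonicity, $\xi\cdot\nabla h_0(q)\ge\xi\cdot z$. So, for large $R$ and almost every $q\in B_R$,
$$\operatorname{dist}(\nabla\Psi(q),C)\ge\xi\cdot q+\xi\cdot z-\max_{u\in C}\xi\cdot u\ge R+2\alpha.$$
The Gaussian mass of $B_R$ is then at most the $\nu_\eta$-mass of $\{\operatorname{dist}(\cdot,C)\ge R+2\alpha\}$, which is $O(R^ne^{-(R+2\alpha)^2/2})$. It is also at least a constant times $e^{-(R+\alpha)^2/2}$. This is impossible for large $R$.

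*Determinant.* By (T1), $\mathbb E\ln\det(I+\nabla^2h_0)$ is the entropy of $\nu_\eta$ minus the entropy of $\rho_1$. Put $\ell(\lambda)=\ln W(\lambda C)$. Differentiating (2.8) gives $\ell'(1)=n-2\int V_0\,\nu_0$. By dominated convergence, as $\eta\to0$ the entropy difference tends to
$$\ln W(C)+\int V_0\,\nu_0-\frac n2=\ell(1)-\frac{\ell'(1)}2.$$
Since $\ell$ is concave, this limit is at least $\ell(1/2)$. Take $\eta$ small. □

A large eigenvalue of $\nabla^2h$ corresponds to a direction in which the cost $h^*$ is flat enough to hide a better point. Small eigenvalues create no such direction, although in high dimension they may account for most of the determinant. The next lemma turns them into large eigenvalues on a corresponding fraction of the space.

Call a positive semidefinite matrix $H$ *admissible* if its nonzero eigenvalues $H_i$ are at least $128/\delta$. For such a matrix, put
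$$P(H):=\prod_{H_i>0}(\delta H_i/32)^{1/2},$$
where the empty product is $1$.

**Lemma 7.** There are a convex function $h$ on $\mathbb R^n$, with all its subgradients in $\mathcal U$, and a bounded open set $\Omega$ with two properties. Near each point of $\Omega$, $h$ is quadratic with an admissible Hessian. Moreover,
$$\int_\Omega P(\nabla^2h)\,\rho_\sigma>X:=\sqrt{W(\theta\,\mathcal U/130)}.$$

**Proof.** Apply Lemma 6 to $C=\theta\,\mathcal U/64$, and set $h_1(q)=(64\sigma/\theta)\,h_0(q/\sigma)$. The subgradients of $h_1$ lie in $\mathcal U$, and $\delta\nabla^2h_1(q)/64=\nabla^2h_0(q/\sigma)$. Since $W(\theta\,\mathcal U/128)>X^2$, Jensen's inequality gives, for small $\zeta$,
$$\int\det\big(I+\delta\nabla^2h_1/64\big)^{1/2}\rho_\sigma>X.$$

We may assume that $\nabla^2h_1\succ0$ almost everywhere. Indeed, take a ball in $\mathcal U$ with center $z$ and radius $r_0$, and form a convex combination of $h_1$ with $z\cdot q+r_0\sqrt{1+|q|^2}$. By monotone convergence, the inequality persists if the second weight is small.

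For the same reason, we can choose $\eta\in(0,1/3)$ and an integrable function $\varphi$ with
$$0\le\varphi\le\det\big(I+(1-\eta)\delta\nabla^2h_1/64\big)^{1/2}\rho_\sigma,\qquad(1-3\eta)^n\int\varphi>X.$$

*Modification on one ball.* Almost every $q_0$ is a Lebesgue point of $\varphi$ at which $h_1$ has a second-order Taylor polynomial $Q$ with Hessian $H\succ0$. Choose $\alpha>0$ with $2\alpha I\preceq\eta H$. Let $B_r$ be the closed ball of radius $r$ about $q_0$, and put
$$\tilde Q(q)=Q(q)+\alpha\big((1-\eta)^2r^2-|q-q_0|^2\big).$$
On $B_r$ we have $h_1-Q=o(r^2)$. So, for all small $r$,
$$\tilde Q>h_1\ \text{ on }B_{(1-2\eta)r},\qquad\tilde Q<h_1\ \text{ on }\partial B_r. \tag{3.9}$$

In an eigenbasis of $\tilde H:=\nabla^2\tilde Q\succeq(1-\eta)H$, the function $\tilde Q$ is a sum of univariate convex quadratics. Let $x_i=\delta\tilde H_i/128$.

* If $x_i\ge1$, keep the $i$th quadratic. Its factor in $P$ is $2\sqrt{x_i}\ge\sqrt{1+2x_i}$.
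* If $x_i<1$, replace it by a $\mathcal C^1$ function with the same value and slope at the center and with a periodic second derivative. This derivative equals $128/\delta$ on an interval that covers a fraction $x_i$ of each period, and $0$ elsewhere. The factor in $P$ then has average $1+x_i\ge\sqrt{1+2x_i}$.

Call the resulting convex function $\hat Q$. Off a locally finite union of hyperplanes, it is locally quadratic with admissible Hessians. As the period tends to zero, $\hat Q\to\tilde Q$ uniformly on $B_r$. Also, $P(\nabla^2\hat Q)$ converges weakly to the product of the averages, which is at least $\det(I+\delta\tilde H/64)^{1/2}$. Hence, for every small $r$ and a short enough period, $\hat Q$ satisfies (3.9) and
$$\int_{B_{(1-2\eta)r}}P(\nabla^2\hat Q)\,\rho_\sigma\ge(1-3\eta)^n\int_{B_r}\varphi. \tag{3.10}$$

*Assembly.* By Vitali's covering theorem, there are finitely many disjoint balls of this kind for which the right-hand sides of (3.10) sum to more than $X$. Define $h=\max\{h_1,\hat Q\}$ on each of these balls, and $h=h_1$ elsewhere. By (3.9), $h=h_1$ near the bounding spheres. So $h$ is locally convex, and therefore convex.

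The difference $h-h_1$ is bounded, so $h(q)\le\max_{u\in\mathcal U}q\cdot u+\text{const}$. This forces all subgradients of $h$ into $\mathcal U$. Take for $\Omega$ the union of the open inner balls, with the hyperplanes removed. □

**Theorem 3.** (Lower bound). Let $n_g=0$. For every convex compact $\mathcal U$ with non-empty interior and all $\delta,\sigma>0$, there is a convex Lipschitz model $\Phi$ with the following property. Run any method that is valid for $\Phi$ on the plant $\Phi(u)+a_0\cdot u$, with $a_0\sim\rho_\sigma$. Then its number $N_\varepsilon$ of experiments satisfies
$$\liminf_{\varepsilon\to0}\frac{\mathbb EN_\varepsilon}{\ln(1/\varepsilon)}\ \ge\ \frac14\Big(\sqrt{W(\theta\,\mathcal U/130)}-1\Big). \tag{3.11}$$

**Proof.** Take $h$ and $\Omega$ from Lemma 7, with $\Omega\subset\{|q|<R\}$, and set
$$\Phi(u):=\max_{|q|\le R}\{q\cdot u-h(q)\}.$$
For $q\in\Omega$, the point $\nabla h(q)\in\mathcal U$ minimizes $\Phi(u)-q\cdot u$, with value $-h(q)$.

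Fix $q=-a_0\in\Omega$. Put $u^\star=\nabla h(q)$ and $H=\nabla^2h(q)$, and suppose that $H$ has rank $k\ge1$. On the range $E$ of $H$, define the norm $\|y\|_H=(y^{\mathsf T}H^+y)^{1/2}$, where $H^+$ is the pseudoinverse. Since $h$ is quadratic near $q$, there is $d_0>0$ such that every $y\in E$ with $\|y\|_H\le d_0$ satisfies
$$u^\star+y=\nabla h(q+H^+y)\in\mathcal U,\qquad\Phi_p(u^\star+y)=\Phi_p^\star+\tfrac12\|y\|_H^2.$$

For $\sqrt{2\varepsilon}<\|y\|_H\le d_0$, let $r_y=\sqrt{8/\delta}\,\|y\|_H$ and consider the mismatch
$$\Delta_y(u)=-\frac{\delta r_y^2}8\Big(1-\frac{|u-u^\star-y|^2}{r_y^2}\Big)_+^2.$$
Its gradient is $\delta$-Lipschitz. Both $\Delta_y$ and its gradient vanish outside the open ball $B_y$ of radius $r_y$ about $u^\star+y$. At the center, $\Delta_y$ lowers the cost to $\Phi_p^\star-\|y\|_H^2/2<\Phi_p^\star-\varepsilon$. Hence all $\varepsilon$-solutions of the altered plant lie in $B_y$.

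With the same random choices, the runs for $\Delta=0$ and $\Delta=\Delta_y$ coincide until an experiment enters $B_y$. By validity, the run for $\Delta=0$ places an experiment or its answer in $B_y$ with probability at least $1/2$.

We integrate this statement against the scale-invariant measure $dy/\|y\|_H^k$ on $E$. Zhao (2026) uses the same device for Lipschitz functions. If $\omega_k$ is the volume of the unit ball of $\mathbb R^k$, the allowed $y$ have total measure
$$k\,\omega_k\prod_{H_i>0}H_i^{1/2}\ \ln\frac{d_0}{\sqrt{2\varepsilon}}.$$

Now fix a point $u$, and let $z$ be the orthogonal projection of $u-u^\star$ on $E$. If $u\in B_y$, then $|y-z|<r_y$. Since $H$ is admissible, $\|y-z\|_H<\|y\|_H/4$, and so
$$\tfrac34\|z\|_H\le\|y\|_H\le\tfrac32\|z\|_H.$$
These $y$ lie in a Euclidean ball of radius $\tfrac32\sqrt{8/\delta}\,\|z\|_H$, and the density at each of them is at most $(\tfrac34\|z\|_H)^{-k}$. Their measure is therefore at most $\omega_k(32/\delta)^{k/2}$, whatever $u$ is. Fubini's theorem gives
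$$\mathbb E[N_\varepsilon+1\mid q]\ge\frac k2\,P(H)\,\ln\frac{d_0}{\sqrt{2\varepsilon}}.$$

It follows that $\liminf\mathbb E[N_\varepsilon\mid q]/\ln(1/\varepsilon)\ge(P(H)-1)/4$. This also holds, trivially, when $k=0$. Integrating over $\Omega$ with Fatou's lemma and using Lemma 7 proves (3.11). □

**Remark 2.** The function $\ln W(\lambda\,\mathcal U)$ is concave, increasing and zero at $\lambda=0$. Multiplying $\theta$ by an absolute constant thus changes it by at most an absolute factor. Consider any sequence of input sets and ratios $\theta$, with $n_g=0$ and $n\to\infty$. By Theorems 2 and 3, the optimal worst-case coefficient of $\ln(1/\varepsilon)$ is polynomially bounded in $n$ **if and only if**
$$\ln W(\theta\,\mathcal U)=O(\ln n).$$

## 4. ILLUSTRATIVE EXAMPLES

### 4.1 Boxes and Blending Problems

Let $n_g=0$. For a box with side lengths $L_j$, the integral (2.6) factorizes:
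$$W(\theta\,\mathcal U)=\prod_{j=1}^n\Big(1+\frac{\theta L_j}{\sqrt{2\pi}}\Big).$$
On the unit cube, standard MA reaches the global optimum with high probability when $n\theta$ is small. The coefficient of $\ln(1/\varepsilon)$ is polynomial exactly when $n\theta=O(\ln n)$. Beyond that threshold, it is superpolynomial for every valid method on the worst model. For a general box, the coefficient is bounded in terms of $\theta\sum_jL_j$, however many inputs there are.

For the fractions of $n$ components in a blend, $\mathcal U$ is the standard simplex, viewed in its affine hull. Here $w(\mathcal U)\le\sqrt{2\ln n}$. By (2.7), GMA needs
$$e^{O(\theta\sqrt{\ln n})}\cdot O\big(\log(2\delta/\varepsilon)\big)$$
expected experiments for $\varepsilon\le\delta$. For each fixed $\theta$, this grows more slowly than any power of $n$.

### 4.2 Sharpness of the Adequacy Bound

Let $n_g=0$, and let $\mathcal U$ be any polytope, translated to contain $0$. Take $\bar\Phi=\kappa|u|^2/2$ and the model $-\kappa|u|^2/2$. Choose $\kappa$ so that
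$$\mu:=\kappa w(\mathcal U)/\sigma=\min\{\chi/2,\ 1/10\}.$$
Then $\kappa\le\delta/2$, so Assumption 2 holds.

Let $k$ be the dimension of the face whose relative interior contains $u_p^\star$. The modified cost is strictly concave, so the model is inadequate whenever $k\ge1$.

Let $\Pi$ be the projection on $C=\kappa\,\mathcal U/\sigma$, and let $g=-a_0/\sigma$. Then $u_p^\star=(\sigma/\kappa)\Pi g$, and almost surely $\nabla\Pi(g)$ is an orthogonal projector of rank $k$. Gaussian integration by parts gives
$$\mathbb Ek=\mathbb E\,g\cdot\Pi g\ge\mathbb E\max_{u\in C}\big(g\cdot u-|u|^2/2\big)\ge\mu-\pi\mu^2.$$
Lemma 2, applied to $C$, and (2.7) give $\mathbb E(1+x)^k\le e^{x\mu}$ for $x>0$. Taking $x=2/\mu$ yields $\mathbb E\binom k2\le e^2\mu^2/4$. Therefore
$$\mathbb P(k\ge1)\ge\mathbb Ek-\mathbb E\tbinom k2\ge\mu-5\mu^2\ge\min\{\chi/4,\ 1/20\}.$$
Together with Theorem 1, this shows that on every polytope the worst-case probability of inadequacy is of order $\min\{1,\theta w(\mathcal U)\}$.

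### 4.3 Comparison with Filter-Based Constraints

Let $\mathcal U=[-1,1]$, $\bar\Phi=(u-2)^2$ and $\bar G=1/4-u^2$, with a perfect model and $K=1/2$. Without disturbances, the feasible set is $[-1,-1/2]\cup[1/2,1]$, and the global optimum is $u=1$.

The midpoint of a point in the left interval and a point in the right interval lies in $[-1/4,1/4]$, which is infeasible. So KMAy, started on the left, stays there. The same holds for all sufficiently small disturbances. Standard MA converges to the global optimum, but it crosses the infeasible gap on the way.

## 5. CONCLUSIONS

Under Gaussian affine disturbances, what a nonconvex model can achieve depends on the input set scaled by $\theta=\delta/\sigma$. When only the cost is uncertain, the Gaussian width of this set bounds the probability that standard MA misses the global plant optimum. The square root of its Wills functional gives the expected number of experiments per digit of guaranteed accuracy, up to absolute constants in front and in the scale $\theta$, and an additive constant. Additional constraints from past experiments attain this count without adequacy or convexification.

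The results have limits. They assume exact measurements and count only experiments, while the global solution of the model-based problems can be computationally hard. Intermediate inputs may be infeasible, and the point returned by GMA satisfies the uncertain constraints only to within $\varepsilon$. The lower bound is asymptotic in $\varepsilon$, its model need not be differentiable, and it applies to methods that must be valid for every admissible mismatch. For $n_g\ge1$, we have not shown that the factors $\Gamma$ and $\sqrt{n_g+1}$, or the square root in Theorem 1, are necessary.
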